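# Shallow Two-Dimensional Quantum Autoencoders Can Be Learned From Classical Shadows in Polynomial Time Without Extra Latent Qubits

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum autoencoder compresses an unknown state into a register of latent qubits. Classical shadows allow the cost of a shallow autoencoder to be evaluated classically, but this does not say how to find a good one. Suppose that a state on a square grid can be compressed to $k$ qubits, up to a sufficiently small inverse-polynomial error, by an unknown circuit of constant depth $d$. Nothing is assumed about the latent state, so the input itself need not be learnable. We give a polynomial-time classical algorithm that reads single-qubit Pauli shadows and outputs an ancilla-free encoder with at most $k$ latent qubits, at positions of its own choosing. Its depth is a very large constant depending only on $d$. Keeping both $k$ and $d$ is NP-hard already for $d=2$, when the gate layout is not prescribed. On grids of any fixed dimension we obtain $(1+\eta)k$ latent qubits, for every fixed $\eta>0$, with a depth-$d$ encoder and a constant-depth decoder that uses resets.

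## 1 Introduction

Variational quantum algorithms normally consult a quantum device at every training step. Basheer et al. (2022) showed that this is unnecessary for shallow alternating layered circuits with local observables. Their method, ALSO, evaluates the cost from classical shadows collected in advance. They applied it to state preparation and to the quantum autoencoder of Romero, Olson and Aspuru-Guzik (2017). The guarantee covers function evaluations, and the search for good parameters is left to a heuristic.

For state preparation, the search problem has since been solved on lattices, provided that the learned circuit may be deeper than the promised one (Huang et al. 2024; Landau and Liu 2024; Kim, Kim and Ranard 2024). These algorithms reconstruct the input from its local marginals. For an autoencoder this is impossible, because the input has the form

$$\rho=U^\dagger\big(\sigma_A\otimes|0\rangle\langle0|_B\big)U, \tag{1}$$

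where $U$ is shallow but the state $\sigma$ of the $k=|A|$ latent qubits is arbitrary.

One could divide the $n$ qubits into constant-size blocks and compress each block separately. This can waste $\Omega(n)$ qubits at the boundaries, however small $k$ is. One could also fit circuits to small patches and require them to agree, but that is a two-dimensional constraint satisfaction problem.

We introduce *Cut-And-Merge Encoder Optimization* (CAMEO). On a square grid, for constant depth and for inputs inverse-polynomially close to the form (1), it has two properties:

1. *No extra latent qubits.* It outputs a constant-depth unitary encoder with no ancillas and at most $k$ latent qubits. It is not told $A$ or $k$, and it chooses its own latent positions.
2. *Polynomial resources.* It needs polynomially many single-qubit Pauli shadows and polynomial classical time.

The first ingredient is a way to cut the subspace in (1) into bounded tensor factors, using local choices that need not agree with $U$ or with each other. These cuts can be found wherever $\sigma$ is locally of full rank. The second ingredient handles the remaining places. A local rank deficiency can spoil a cut, but it also makes $\rho$ more compressible than promised. We arrange for these savings to pay for every spoiled cut.

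We also prove a guarantee of $(1+\eta)k$ latent qubits in every fixed dimension, and show that keeping both the depth and the number of latent qubits is NP-hard. The constants in CAMEO are very large, and we make no claim of practicality.

## 2 Related Works

Cerezo et al. (2021) showed how local costs avoid barren plateaus in shallow circuits, including autoencoders. This does not ensure successful training, since shallow landscapes can have many poor local minima (Anschuetz and Kiani 2022). Cha, Park and Lee (2026) study the circuit width needed for optimal autoencoders, which is a question of expressivity.

The closest results are the state learners cited above, which treat $k=0$. The plan of disentangling a two-dimensional system into one-dimensional parts and then cutting those parts is due to Huang et al. (2024). Section 5.2 builds directly on the replacement processes of Landau and Liu (2024). Hu et al. (2026) learn to generate mixed states prepared by shallow channel circuits. A generator produces fresh copies, whereas an autoencoder must preserve the copy it receives. Moreover, our inputs need not have any efficient preparation.

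Lemma 3 is related to the decomposition of Bravyi and Vyalyi (2005) and to the triviality of one-dimensional invertible subalgebras (Freedman and Hastings 2020; Haah 2023). We prove the subspace version that we need. We also use the classical techniques of ball growing (Awerbuch 1985) and grid shifting (Hochbaum and Maass 1985). Our hardness gadget is modelled on path-partition reductions such as that of Monnot and Toulouse (2007).

## 3 Background

### 3.1 Preliminaries

Qubits occupy a grid with open boundaries and the $\ell_\infty$ distance. We write $X^{+s}$ for the set of sites within distance $s$ of $X$, and $\tau_X$ for a marginal. Logarithms have base two. A state is *flat* if it is proportional to a projector.

A depth-$d$ circuit has $d$ layers of arbitrary gates on disjoint single qubits or nearest-neighbor pairs. Alternating layered circuits are a special case. A circuit has *range* $s$ if all its light cones have radius at most $s$.

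We use two standard facts.

**Markov structure** (Hayden et al. 2004). If $I(X:Z|Y)=0$ in a state $\tau$, then the support of $\tau_Y$ decomposes as $\bigoplus_i H_i\otimes H_i'$, and $\tau=\bigoplus_i p_i\,\alpha_i\otimes\alpha_i'$. Here $\alpha_i$ is a state on $XH_i$ and $\alpha'_i$ is a state on $H'_iZ$.

**Łojasiewicz inequality** (Bochnak, Coste and Roy 1998, Corollary 2.6.7). Let $f,g\ge0$ be continuous semialgebraic functions on a compact semialgebraic set. If $g=0$ implies $f=0$, then $f\le Cg^c$ for some $C,c>0$.

### 3.2 Classical shadows

A Pauli shadow is the record of measuring every qubit of one copy of $\rho$ in an independent random Pauli basis. We need only the following consequence of Huang, Kueng and Preskill (2020). Given $O(n)$ regions of bounded size, $O(\delta^{-2}\log(n/p))$ shadows yield density matrices within trace norm $\delta$ of all their marginals, with probability at least $1-p$.

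### 3.3 Quantum autoencoders

An *encoder* is a circuit $U$ together with a set $A$ of latent qubits. The remaining qubits form the trash register $B$. Its *error* on $\rho$ is

$$1-\langle0|(U\rho U^\dagger)_B|0\rangle .$$

This upper bounds the local cost used by ALSO. To decode, one supplies fresh zeros in $B$ and applies $U^\dagger$. If the error is $\epsilon$, this recovers any purification of $\rho$ within trace distance $O(\sqrt\epsilon)$.

For $b\in B$, the *check* centered at $b$ is the projector $h_b=U^\dagger|1\rangle\langle1|_bU$. Its *violation* in a state $\tau$ is $\operatorname{tr}(h_b\tau)$, and $\tau$ *satisfies* it if this is zero. The common kernel of the checks is the *code*, which has dimension $2^{|A|}$. We write $\omega$ for the flat state on the code.

## 4 Cut-and-Merge Encoder Optimization

In this section the grid is two-dimensional and $d$ is fixed. Constants, and the word "bounded", refer to bounds that depend only on $d$.

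### 4.1 Approximate supports

Supports cannot be estimated from samples, so we need a stable substitute for support inclusion. The algorithm has two small parameters $0<\delta<\lambda\le1/2$. A quantity is *negligible* if it is at most $\lambda^{-C}\delta^c$ for constants $C,c>0$. For states on a bounded number of qubits, write $\alpha\ll\beta$ if there are constants $C>0$ and $0<c\le1$ such that

$$\operatorname{tr}(E\alpha)\le\lambda^{-C}\big(\operatorname{tr}(E\beta)+\delta\big)^c\qquad\text{for all }0\preceq E\preceq I. \tag{2}$$

Thus an event that is negligible in $\beta$ is negligible in $\alpha$. Every chain of such estimates below has bounded length. At the end we take $\delta$ to be a sufficiently large constant power of $\lambda$, so that every negligible quantity that occurs is at most $\lambda^3$.

**Lemma 1.** *The relation $\ll$ is transitive and is preserved by channels and tensor products. It holds if $\alpha\preceq\lambda^{-C}\beta$, or if $\|\alpha-\beta\|_1$ is negligible. Moreover, $\alpha_{XY}\ll\alpha_X\otimes\alpha_Y$ for every $\alpha$.*

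*Proof.* For tensor products, replace one factor at a time, applying (2) to $\operatorname{tr}_2[E(I\otimes\alpha')]$, where $\alpha'$ is the other factor. The remaining claims in the first two sentences follow directly from (2).

For the last claim, let $\Pi$ be the tensor product of the projectors onto the eigenvalues at least $s$ of $\alpha_X$ and of $\alpha_Y$. Then $\Pi\preceq s^{-2}\alpha_X\otimes\alpha_Y$ and $\operatorname{tr}(\Pi^\perp\alpha)=O(s)$. Since $\alpha\preceq2\Pi\alpha\Pi+2\Pi^\perp\alpha\Pi^\perp$, we get

$$\operatorname{tr}(E\alpha)\le2s^{-2}x+O(s),\qquad x=\operatorname{tr}[E(\alpha_X\otimes\alpha_Y)].$$

Take $s=(x+\delta)^{1/3}$. ∎

**Lemma 2.** *Let $(U,A)$ have range $s$, and let $X$ be a set of sites.*

*(a) If $\tau$ satisfies the checks centered in $X^{+s}$, then $\operatorname{supp}\tau_X\subseteq\operatorname{supp}\omega_X$. If $X^{+s}$ is bounded and the violations are only negligible, then $\tau_X\ll\omega_X$.*

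*(b) If $\rho$ has the form (1) and $\sigma_{A\cap X^{+s}}\succeq\lambda I$, then $\rho_X\succeq\lambda\omega_X$.*

*Proof.* A channel independent of $\tau$ maps $(U\tau U^\dagger)_{X^{+s}}$ to $\tau_X$. For $\tau=\omega$, its input is maximally mixed on the latent qubits and zero on the trash. Any state with zero trash is at most $2^{|X^{+s}|}$ times this input. Under negligible violations, the input is negligibly close to such a state. This proves (a). In (b), the claimed inequality already holds between the inputs. ∎

### 4.2 Cutting a corridor

The next lemma is the basis of the algorithm. Once a strip has been locally separated from its surroundings, in any way, it can be cut across.

**Lemma 3.** *Let $\omega$ be the flat code state of a depth-$r$ encoder, where $r$ is bounded. Let $S$ consist of a bounded number $w$ of consecutive columns, and let $O$ be its complement. Let $Q\subseteq S$ consist of at least $4r\,2^{4rw}$ consecutive rows, with at least $6r$ further rows on each side. Suppose that $\omega_S\otimes\omega_O$ satisfies all checks centered within $5r$ rows of $Q$.*

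*Then there are a unitary $V$ on $Q$ and a partition $Q=Q^\uparrow\sqcup Q^\downarrow$ with the following property. Let $S^\uparrow$ be $Q^\uparrow$ together with the part of $S$ above $Q$, define $S^\downarrow$ similarly, and put $\omega'=V\omega V^\dagger$. Then*

$$\omega'_{S^\uparrow}\otimes\omega'_{S^\downarrow}\otimes\omega'_O \tag{3}$$

*satisfies $Vh_bV^\dagger$ for every check centered within $3r$ rows of $Q$.*

*If $Q$ is bounded, the same statement holds with negligible violations in both the hypothesis and the conclusion.*

*Proof.* Suppose first that some block $Z$ of $4r$ consecutive rows of $Q$ has a full-rank marginal. Take $V=I$ and cut through the middle of $Z$. A check that does not cross the cut has the same violation in (3) as in $\omega_S\otimes\omega_O$. A check that crosses it meets $S$ only in $Z$. On $Z\cup O$, the state (3) is supported within $\operatorname{supp}(\omega_Z\otimes\omega_O)$, so that check is satisfied too.

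We may therefore assume that all such blocks are rank deficient. Since $Q$ contains $2^{4rw}$ disjoint blocks,

$$\operatorname{rank}\omega_Q\le2^{|Q|}\big(1-2^{-4rw}\big)^{2^{4rw}}\le2^{|Q|-1}. \tag{4}$$

Let $Y$ be the full-width band of rows within $4r$ of $Q$. By Lemma 2(a) and the hypothesis, $\operatorname{supp}\omega_Y$ contains the support of $\omega_{Y\cap S}\otimes\omega_{Y\cap O}$. The reverse inclusion always holds. Hence the flat state on $\operatorname{supp}\omega_Y$ is a product $\pi\otimes\pi'$, where $\pi$ is the flat state on $\operatorname{supp}\omega_{Y\cap S}$.

Divide $Y$ from top to bottom into bands $Y_1,\dots,Y_5$, where $Y_2,Y_3,Y_4$ share the rows of $Q$ nearly equally. Put $S_t=S\cap Y_t$.

Fix $t\in\{2,3,4\}$ and draw a horizontal line through the middle of $Y_t$. Apply to $\omega$ the encoder gates that cross this line, together with all gates in their past. These gates lie in $Y_t$. The resulting state is a product across the line, because no remaining gate crosses it. The same unitary therefore turns $\pi\otimes\pi'$ into a product. Consequently, in $\pi\otimes\pi'$,

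$$I(Y_{<t}:Y_{>t}\mid Y_t)=I(Y_{<t}:Y_{>t})=0.$$

Both quantities are nonnegative and additive under tensor products. So the corresponding quantities vanish for $\pi$ alone.

Apply the Markov structure theorem at $S_2$ and at $S_4$. The two decompositions concern disjoint systems, and together they give

$$\pi=\bigoplus_{i,j}p_{ij}\;\alpha_i\otimes\mu_{ij}\otimes\beta_j .$$

Here $\alpha_i$ lives on $S_1$ and a factor $H_i$ of the $i$th sector of $S_2$. The state $\beta_j$ lives on $S_5$ and a factor $G_j$ of the $j$th sector of $S_4$. The state $\mu_{ij}$ lives on the remaining factors. We shrink $H_i$ and $G_j$ to the supports of the corresponding marginals.

The labels $i$ and $j$ can be measured on $S_2$ and $S_4$. By the case $t=3$ they are independent, so $p_{ij}=p_ip'_j>0$. Since $\pi$ is flat,

$$p_ip_j'=\frac{\operatorname{rank}\alpha_i\cdot\operatorname{rank}\mu_{ij}\cdot\operatorname{rank}\beta_j}{\operatorname{rank}\pi}.$$

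The positive integer matrix $(\operatorname{rank}\mu_{ij})$ therefore has rank one. It follows that $\operatorname{rank}\mu_{ij}=a_ib_j$ for positive integers $a_i,b_j$.

Identify $\operatorname{supp}\mu_{ij}$ with $\mathbb C^{a_i}\otimes\mathbb C^{b_j}$. This defines an isometry from $\operatorname{supp}\omega_Q$ onto

$$H^\uparrow\otimes H^\downarrow=\Big(\bigoplus_iH_i\otimes\mathbb C^{a_i}\Big)\otimes\Big(\bigoplus_j\mathbb C^{b_j}\otimes G_j\Big).$$

It maps $\operatorname{supp}\pi$ to the product of $\bigoplus_i\operatorname{supp}\alpha_i\otimes\mathbb C^{a_i}$ and $\bigoplus_j\mathbb C^{b_j}\otimes\operatorname{supp}\beta_j$.

By (4), $\lceil\log\dim H^\uparrow\rceil+\lceil\log\dim H^\downarrow\rceil\le|Q|$. So the two spaces fit into complementary sets of qubits of $Q$, and the isometry extends to a unitary $V$. On $Y$, the state (3) now has the same support as $\omega'_Y$. All checks in the conclusion are supported in $Y$, so they are satisfied.

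For the last statement, let $g$ be the total violation in the hypothesis. Let $f$ be the total violation in the conclusion, minimized over $V$ and the partition. Checks contained in $O$ contribute nothing. Hence $f$ and $g$ are continuous semialgebraic functions of boundedly many gates, and only boundedly many layouts and trash patterns occur. We have shown that $g=0$ implies $f=0$. The Łojasiewicz inequality gives $f\le Cg^c$. ∎

### 4.3 Method

Put $r=2d$, $w=5r$ and $\ell=12r+4r\,2^{4rw}$. Divide each axis into alternating long and short intervals, beginning and ending with a long one. Long intervals have length between $\ell$ and $3\ell$, and short intervals have length $w$.

A product of two long intervals is a *face*. A product of a long and a short interval is a *corridor*. The *core* of a corridor is what remains after removing length $6r$ from each end. A grid of side less than $\ell$ is treated as a single face.

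Each face or core $Z$ has a *window* $Z^{+2r}$. Given a state $\tau$ on a partitioned window, let $\tau^\otimes$ be the product of its marginals on the parts. The *test* of the window asks whether $\hat\rho^\otimes\ll\hat\rho$, where $\hat\rho$ is the estimated marginal after the unitaries chosen so far. Precisely, it checks (2) on a $\delta$-net of operators $E$, with constants specified in the proof of Lemma 4. All searches over gates also use $\delta$-nets.

CAMEO proceeds as follows. The constant $M$ is fixed in the proof of Theorem 1.

1. **Estimate.** Use the shadows to estimate, within $\delta$, the marginals on all squares of a sufficiently large bounded size.

2. **Separate the faces.** For each face $F$, search for a depth-$d$ circuit on $F^{+d}$ that passes the test. The window is partitioned into $F$ and the rest. If there is none, use the identity and record a failure.

3. **Cut the corridors.** For each core $Q$, search for a unitary on $Q$ and a partition of $Q$ that pass the test. The window is partitioned into three parts as in (3), with the axes exchanged for horizontal corridors. If there are none, use the identity, cut in the middle and record a failure.

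4. **Classify the pieces.** Each face is a *piece*. So is each connected component left after deleting the faces and cores, together with the core qubits assigned to its side. For a piece $P$, let $K_P$ be the span of the eigenvectors of $\hat\rho_P$ with eigenvalue at least $\lambda^2$. Call $P$ *regular* if $\dim K_P$ is a power of two and no window meeting $P$ recorded a failure.

5. **Merge.** Call two pieces adjacent if their distance is at most $24\ell$. In this step, distances refer to the resulting graph. While an irregular piece remains, choose one. Let $n_j$ count the remaining irregular pieces within distance $j(2M+2)$ of it, and take the least $j\ge0$ with $n_{j+1}\le(1+1/M)n_j$. The $n_j$ inner pieces form a *cluster*, and the other $n_{j+1}-n_j$ are *set aside*. Remove all of these from the list. Once the list is empty, the pieces within distance $M+1$ of each cluster form its *group*.

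6. **Compress.** For a group $G$, let $K_G$ be the span of the eigenvectors of $\hat\rho_G$ with eigenvalue at least $\sqrt\lambda$. On each group, and on each piece outside the groups, apply a unitary that maps its space $K$ into $\lceil\log\dim K\rceil$ qubits, with zeros elsewhere. These are the latent qubits.

The unitaries within Step 2 have disjoint supports, as do those within Step 3. Distinct clusters are more than $2M+2$ apart, so the groups are disjoint. A ball of radius $t\ge1$ in the piece graph contains $O(t^2)$ pieces. Therefore $j$ is bounded in Step 5, and the groups have bounded diameter.

### 4.4 Sample complexity and number of latent qubits

**Theorem 1.** *For every $d$ there are constants $C_d$ and $d'$ with the following property. Let $0<\epsilon,p<1/2$. Let $\rho$ be a state of $n$ qubits on a square grid that has a depth-$d$ encoder with $k$ latent qubits and error at most $(\epsilon/n)^{C_d}$.*

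*Then CAMEO uses $(n/\epsilon)^{O_d(1)}\log(1/p)$ Pauli shadows, and classical time polynomial in $n$, $1/\epsilon$ and $\log(1/p)$. With probability at least $1-p$, it outputs an ancilla-free encoder of depth at most $d'$, with at most $k$ latent qubits and error at most $\epsilon$ on $\rho$.*

We take $\lambda=(c_0\epsilon/n)^2$ for a small constant $c_0$, and choose $\delta$ as in Section 4.1. We choose $C_d$ so that the promised error is at most $\delta^2$. Projecting onto the code then changes $\rho$ by $O(\delta)$ in trace norm. We may thus assume that (1) holds exactly and that the estimates are accurate to $O(\delta)$.

As Steps 2 and 3 proceed, we conjugate $\rho$, $\omega$ and the checks by the chosen unitaries and keep their names. The latent state $\sigma$ does not change. After Step 2 the code has a depth-$r$ encoder, and after Step 3 it has an encoder of range at most $4\ell$.

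We take the support of a check to be the square of radius $r$ around its center, together with any core that this square meets. A check that meets several pieces is of one of two kinds:

- It meets one core and at most one face. It then lies in the window of that core.
- It meets no core, one face and one other piece. It then lies in the window of that face, and Step 3 does not affect it.

In both cases, the partition of that window agrees on the support of the check with the partition into pieces. Since $\rho$ satisfies every check, we obtain:

$$\text{If that window passed its test, the check has negligible violation in }\textstyle\bigotimes_P\rho_P. \tag{5}$$

Call a piece $P$ *defective* if $\sigma_{A\cap P^{+12\ell}}$ has an eigenvalue below $\lambda$. The algorithm does not know which pieces are defective. Lemma 2 gives, at every stage,

$$\rho_X\ll\omega_X\ \text{ for bounded }X,\qquad \rho_X\succeq\lambda\omega_X\ \text{ for }X\subseteq P^{+8\ell}\text{ with }P\text{ not defective}. \tag{6}$$

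Call a union $\Sigma$ of pieces *sealed* if every check that meets both $\Sigma$ and its complement also meets a non-defective piece.

**Lemma 4.**

*(a) Every window that meets a non-defective piece passes its test.*

*(b) If $\Sigma$ is sealed and has bounded diameter, then $\omega_\Sigma$ is negligibly close to a flat state whose rank is a power of two.*

*(c) Every non-defective piece is regular.*

*Proof.* (a) Let $P$ be non-defective. Consider first a face $F$ whose window lies in $P^{+8\ell}$. The gates of $U$ in the past light cone of $F$ make $\omega$ a product between $F$ and its complement. After these gates, (6) gives on the window

$$\rho^\otimes\ll\omega^\otimes=\omega\ll\rho .$$

By Lemma 1, this relation survives replacing the gates by net points and $\rho$ by its estimate. We use the resulting constants in the face test. So the search succeeds, although it may find different gates.

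Now consider a core whose window meets $P$. The windows of its two neighboring faces lie in $P^{+8\ell}$, so they passed. Whatever gates were found, on those windows we have $\omega^\otimes\ll\rho^\otimes\ll\rho$. Hence the hypothesis of Lemma 3 holds with negligible violations.

Take the unitary and the partition supplied by that lemma. Applying Lemma 2(a) to (3) with this unitary undone gives $\omega^\otimes\ll\omega$ on the window of the core. By (6), $\rho^\otimes\ll\rho$ there. Passing to net points and estimates again fixes the constants of the corridor test, and the search succeeds.

(b) Consider a check that crosses the boundary of $\Sigma$. On its support, (6) and Lemma 1 give

$$\omega_\Sigma\otimes\omega_{\Sigma^c}\ll\rho_\Sigma\otimes\rho_{\Sigma^c}\ll\textstyle\bigotimes_P\rho_P .$$

By (a) and (5), its violation in $\omega_\Sigma\otimes\omega_{\Sigma^c}$ is negligible.

If all these violations were zero, the code would equal $\operatorname{supp}\omega_\Sigma\otimes\operatorname{supp}\omega_{\Sigma^c}$. Then $\omega_\Sigma$ would be flat, with rank dividing $2^k$. The total violation, and the distance from $\omega_\Sigma$ to the flat states of power-of-two rank, are continuous semialgebraic functions of boundedly many gates of bounded size. The Łojasiewicz inequality proves the claim.

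(c) A non-defective piece $P$ is sealed. Let $2^a$ be the rank given by (b). By (6), the largest $2^a$ eigenvalues of $\hat\rho_P$ are $\Omega(\lambda)$ and the others are negligible. Hence $\dim K_P=2^a$. Together with (a), this makes $P$ regular. ∎

*Proof of Theorem 1.* There are $O(n)$ searches, each over a net of size $\delta^{-O(1)}$. With Section 3.2, this gives the time and sample bounds.

Every unitary in the output acts on a set of bounded diameter. It can be implemented in bounded depth, without ancillas, on a square containing that set. Each such square meets boundedly many others, so the total depth is bounded. Each compression discards weight $O(\sqrt\lambda)$. The total error is therefore $O(n\sqrt\lambda)\le\epsilon$.

It remains to show that the number $k'$ of latent qubits is at most $k$.

*Heavy and light groups.* For a group $G$, let $m_G$ count the defective pieces within graph distance $M$ of its cluster. By Lemma 4(c), $m_G$ is at least the size of the cluster. Call $G$ *heavy* if $m_G\ge M$, and *light* otherwise. Put $m=\sum_{G\text{ heavy}}m_G$.

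Let $H$ be the number of heavy groups, and let $J$ be the number of pieces set aside. A cluster sets aside at most $1/M$ times its own size. If it sets aside any piece, it has at least $M$ members and its group is heavy. Thus

$$H\le m/M,\qquad J\le m/M. \tag{7}$$

In a light group, for some $i\in\{1,\dots,M\}$ there is no defective piece at graph distance exactly $i$ from the cluster. The pieces at distance less than $i$ then form a sealed set $\Sigma$. Let $K_\Sigma$ be the support of the flat state from Lemma 4(b).

Since $\rho_\Sigma\ll\omega_\Sigma$, the weight of $\hat\rho_G$ outside $K_\Sigma\otimes\bigotimes_{P\subseteq G\setminus\Sigma}K_P$ is $O(\lambda^2)$. This is less than $\sqrt\lambda$, so no unit vector of $K_G$ is orthogonal to that subspace. Therefore

$$\dim K_G\le\dim K_\Sigma\prod_{P\subseteq G\setminus\Sigma}\dim K_P. \tag{8}$$

*Rounding.* Partition the grid into *cells*: the heavy groups, the sealed sets just chosen, and all remaining single pieces. Put $K=\bigotimes_XK_X$, where $X$ ranges over the cells. Each $\dim K_X$ is a power of two, except possibly for heavy groups and pieces set aside. By (8),

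$$k'\le\log\dim K+H+J. \tag{9}$$

*Checks that nearly vanish on $K$.* Let $\pi_X$ be the flat state on $K_X$. For the chosen sealed sets, $\pi_X\ll\omega_X$. For the other cells, $\pi_X\ll\rho_X$, because $\pi_X\preceq\lambda^{-2}\hat\rho_X$.

Drop every check that meets a piece set aside. This drops at most $C_0J$ checks, where the constant $C_0$ does not depend on $M$. We claim that every retained check has negligible violation in $\bigotimes_X\pi_X$.

This is immediate for a check inside one cell, since both $\rho$ and $\omega$ satisfy it. Suppose that a retained check meets several cells. It cannot meet only irregular pieces: those would be mutually adjacent, hence in one cluster and in one cell. So it meets a regular piece, and (5) applies.

If this check meets one of the chosen sealed sets, it also meets a non-defective piece. Then (6) allows $\omega$ to be replaced by $\rho$ on its support. In either case, Lemma 1 gives $\bigotimes_X\pi_X\ll\bigotimes_P\rho_P$ on that support. This proves the claim.

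A check meets boundedly many cells, each of bounded dimension. Hence $\langle v|h_b|v\rangle$ is negligible, and in particular less than $1/n$, for every retained check and every unit vector $v\in K$.

*Savings from defects.* Let $\Delta$ bound the degree of the piece graph. Among the $m$ defective pieces counted for heavy groups, choose at least $m/(\Delta+1)$ that are pairwise non-adjacent. Their sets $A\cap P^{+12\ell}$ are disjoint.

For each chosen $P$, take the rank-one projector onto an eigenvector of $\sigma_{A\cap P^{+12\ell}}$ with eigenvalue below $\lambda$. Pull it back through the encoder to a projector $D_P$ on the physical qubits. It is supported in $P^{+16\ell}$, and hence in the heavy group $G$ containing $P$. For every unit vector $v\in K$,

$$\langle v|D_P|v\rangle\le\frac{\operatorname{tr}(D_P\hat\rho_G)}{\sqrt\lambda}\le\frac{\lambda+O(\delta)}{\sqrt\lambda}<\frac1n .$$

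*Counting dimensions.* After encoding, the retained checks and the chosen projectors $D_P$ act on disjoint sets of qubits. So they commute, and there are at most $n$ of them. By a union bound, every unit vector of $K$ has a nonzero projection onto their common kernel. Thus $\dim K$ is at most the dimension of that kernel.

Starting from the code, each dropped check doubles this dimension. Each $D_P$ multiplies it by at most $1-2^{-a}$, where $a$ is a constant bounding $|P^{+12\ell}|$. With $\gamma=-\log(1-2^{-a})/(\Delta+1)$, we obtain

$$\log\dim K\le k+C_0J-\gamma m. \tag{10}$$

Combining (7), (9) and (10) gives

$$k'\le k+\Big(\frac{C_0+2}{M}-\gamma\Big)m .$$

Neither $C_0$ nor $\gamma$ depends on $M$. Choosing $M=\lceil(C_0+2)/\gamma\rceil$ gives $k'\le k$. ∎

Every layer of the output can be split among the four brick patterns of the square grid. The learned encoder is therefore a two-dimensional alternating layered circuit of constant depth.

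## 5 Applications and Limits

### 5.1 Learning a code from one of its states

If the training state is locally of full rank, CAMEO learns an encoder for the whole code.

**Corollary 1.** *In Theorem 1, suppose that (1) holds exactly and that no piece is defective. Then, with probability at least $1-p$, the output has exactly $k$ latent qubits and has error at most $\epsilon$ on every state of the code.*

*Proof.* All pieces are regular, so there are no groups. By the proof of Lemma 4(c), $\rho_P$ has negligible weight outside $K_P$. Every state $\tau$ of the code obeys $\tau_P\ll\omega_P\ll\rho_P$, so the same holds for $\tau_P$. A union bound gives the error. An error below one on the whole code requires at least $k$ latent qubits. ∎

### 5.2 Grids of any dimension

In higher dimensions we do not obtain exactly $k$. We come within any fixed factor if the decoder may reset qubits and need not be the inverse of the encoding circuit.

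**Theorem 2.** *Fix $D$, $d$ and $\eta>0$. There is a constant $C$ with the following property. Let $0<\epsilon,p<1/2$. Suppose that $\rho$, on a $D$-dimensional grid of $n$ qubits, has a depth-$d$ encoder with $k$ latent qubits and error at most $(\epsilon/n)^C$.*

*Using $\operatorname{poly}(n,1/\epsilon,\log(1/p))$ Pauli shadows and classical time, one can find with probability at least $1-p$:*

- *a depth-$d$ circuit, after which at most $(1+\eta)k$ qubits are kept;*
- *a decoder made of resets and $(2D+3)d$ layers of gates, which recovers any purification of $\rho$ within trace distance $\epsilon$.*

*Proof.* Let $\delta$ be a small constant times $(\epsilon/n)^2$. For a bounded cube $S$, search a net of depth-$d$ circuits $V_S$ on $S^{+d}$, and all sets $A_S\subseteq S$. Among the pairs that send $S\setminus A_S$ to zero with estimated error $O(\delta)$, minimize $|A_S|$. The past light cone of $S$ in the promised encoder shows that $|A_S|\le|A\cap S|$.

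Let $\mathcal R_S$ apply $V_S$, reset $S\setminus A_S$, and apply $V_S^\dagger$. By gentle measurement, it moves a purification of $\rho$ by $O(\sqrt\delta)$.

A *layer* with period $L$ and shift $s$ is defined as follows. Sites with some coordinate in $[s,s+2d)$ modulo $L$ form the *gap*. The remaining sites form cubes $S$, and we apply their channels $\mathcal R_S$ in parallel.

Put $u=2d(D+1)$ and $q=2d+2u+1$. Let $\mathcal R$ be the composition of the layers with period $(D+1)q$ and shifts $0,q,\dots,Dq$. It has depth $u$. The union $A'$ of all its sets $A_S$ has size at most $(D+1)k$.

Each coordinate of a site is within $u$ of a gap interval in at most one layer. So the ball of radius $u$ about any site lies inside a cube of some layer. A causal path starting at that site stays in this ball. It ends at a reset unless it passes through that cube's set $A_S$. Hence the output of $\mathcal R$ depends only on the input qubits in $(A')^{+u}$.

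Precede $\mathcal R$ by one more layer $\mathcal R_*$, of period $L_*$. At the moment of its resets, only two kinds of qubits can affect the final output. The first are its own latent qubits, of which there are at most $k$. The second are its gap qubits in $(A')^{+(u+d)}$. Averaging over shifts, we can find a shift for which the second kind number at most

$$\frac{2dD}{L_*}\,q^D(D+1)k .$$

This is at most $\eta k$ for a sufficiently large constant $L_*$.

The encoder applies the circuits $V_S$ of $\mathcal R_*$ and keeps these two kinds of qubits. The decoder sets all other qubits to zero, applies the circuits $V_S^\dagger$, and then applies $\mathcal R$. Their composition equals $\mathcal R\circ\mathcal R_*$. It moves the purification by $O(n\sqrt\delta)\le\epsilon$. ∎

### 5.3 Hardness of keeping the depth

**Theorem 3.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves the following problem with probability at least $2/3$. It receives Pauli shadows of a state on a square grid that has an error-free depth-two encoder with $k$ latent qubits. It must output a depth-two encoder with at most $k$ latent qubits and error at most $0.01$. The gate layout and the latent positions are unrestricted.*

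*Proof.* Take a set $S$ of $4k>81$ sites. Let $\rho$ place one uniformly random bit on all sites of $S$, and zero elsewhere. Its shadows can be sampled classically. A *tiling* of a graph is a partition of its vertices into four-vertex paths.

If the grid graph on $S$ has a tiling, two layers of CNOT gates compress each path to one qubit.

Conversely, take an encoder as required. Its code contains a state within trace distance $0.1$ of $\rho$. In that state, any two sites of $S$ are correlated. Suppose that some site of $S$ lay outside the light cones of all latent qubits under the decoder. It would depend only on fresh zeros, so it would be independent of every site at distance more than four. Since $|S|>81$, this is impossible.

Thus at most $k$ light cones cover $S$. Each has at most four sites, and one with four sites is a path. They therefore form a tiling. It remains to show that tiling a set of grid sites is NP-hard.

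We reduce from three-dimensional matching with a planar incidence graph and at most three triples per element, which is NP-complete (Dyer and Frieze 1986). Create a vertex for each element, and attach a leaf to each element of the third type. For a triple $(x,y,z)$, create a path $u_1u_2u_3u_4$ and the connections

$$u_1-p_x-x,\qquad u_2-p_y-y,\qquad u_3-p_z-z,$$

where $p_x,p_y,p_z$ are new vertices. Attach a pendant two-vertex path to each of $p_x$ and $p_y$, and a leaf to $p_z$.

The tile of $p_x$ must consist of its pendant path, $p_x$ itself, and one other neighbor. The same holds for $p_y$. This leaves two possibilities for the tile of $u_4$:

- It is $u_1u_2u_3u_4$. Then the tiles of $p_x,p_y,p_z$ cover $x,y,z$.
- It consists of $u_4,u_3,p_z$ and the leaf of $p_z$. Then the tiles of $p_x,p_y$ must cover $u_1,u_2$, and this triple covers no element.

So tilings correspond to perfect three-dimensional matchings.

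This graph is planar and bipartite, with maximum degree three. Inserting four new vertices into an edge preserves the existence of a tiling. Indeed, the new vertices either form one tile, or are shared by two tiles that contract to one tile across the old edge.

Take an orthogonal grid drawing of polynomial area (Valiant 1981), and scale it by a large even constant. Move the vertices of one color class by one step, rerouting locally, so that all edges have odd length. Add detours of two extra steps where needed to make every length $1$ modulo $4$. The occupied sites then induce a graph that has a tiling exactly when the matching instance is solvable. ∎

## 6 Conclusion and Future direction

On a square grid, classical shadows suffice to find a constant-depth autoencoder in polynomial time, whenever a nearly exact one exists. No latent qubit is lost, and nothing about the latent state has to be assumed. The price is a larger constant depth, and Theorem 3 shows that some increase is needed in general unless $\mathrm{NP}=\mathrm{RP}$.

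Three questions remain open. The first is whether exactly $k$ latent qubits can be achieved in three dimensions. There, separating cubes leaves two-dimensional walls, to which Lemma 3 does not apply. The second is whether the learned depth in Theorem 1 can be reduced to $O(d)$. The third is whether a constant promised error can be tolerated in place of an inverse-polynomial one.
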